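\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A short stability proof for leaderless collective motions\\ in affine formation control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the theorem of Garcia de Marina, Jimenez Castellanos and Yao on leaderless affine formations. The theorem concerns single integrators with a symmetric positive semi-definite Laplacian whose kernel consists of the affine images of a reference shape. If the weights are modified to encode an affine motion, and the gain exceeds an explicit bound, then the shape and velocity errors vanish from every initial condition. We read that bound directly from an eigenvector equation, in the manner of Bauer and Fike, with no Lyapunov function, projections, or distinction between types of motion. As in the original proof, the bound is computed in an eigenbasis of the Laplacian, and we take the speed parameter in absolute value. A four-agent example shows that both conventions are necessary and that the bound can be exact.
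\end{abstract}

\section{Introduction}
A robot swarm often has to move while it keeps a geometrical pattern, with each robot sensing only its neighbors. In \emph{affine formation control}, a weighted Laplacian brings the team to rest at an affine image of a reference shape \cite{lin}, and the formation can be steered by appointing leaders \cite{zhao}. Garcia de Marina, Jimenez Castellanos and Yao \cite{source} showed that a change of the weights is enough to make the formation translate, rotate, scale and shear without leaders. Their main result \cite[Theorem 1]{source} guarantees global convergence, for a symmetric positive semi-definite Laplacian, once a gain $h$ exceeds an explicit bound.

The proof in \cite{source} begins with a lemma that checks, for four types of motion, that the desired shape is invariant. It then projects the dynamics onto the orthogonal complement of that shape, passes to Jordan coordinates, and estimates the derivative of a quadratic Lyapunov function. The same scheme appears for the complex Laplacian in \cite[Proposition 4]{complex}. Eigenvalues are used in \cite[Lemma 2]{complex} and \cite[Lemma 1]{disp}, but only through their continuity, which gives no explicit gain; both works turn to a Lyapunov function to obtain one. Leaderless maneuvers have also been studied over directed graphs \cite{directed} and in a planar sequel to \cite{source} that employs complex numbers \cite{planar}.\footnote{We cite \cite{planar} from memory. We could not consult its text, so our comparison of proofs does not cover it.}

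This paper shows that the eigenvalues give the explicit bound at once. The matrix $Q$ in the bound is introduced in \cite{source} through a Lyapunov equation, but it is just the diagonal matrix of the reciprocals of the non-zero Laplacian eigenvalues. After multiplication by $Q$, the eigenvector equation of a non-decaying error mode equates a vector of norm at least $h$ with a vector of norm less than $h$. This step is the classical argument of Bauer and Fike \cite{bf}, in the relative form studied by Eisenstat and Ipsen \cite{ei}, and we write it out in full. The idea of exploiting the invariance of the desired shape belongs to \cite{source}; here we verify it in one line for all the motions together.

The rest of the paper is arranged as follows. Section \ref{sec: prel} fixes the notation. Sections \ref{sec: lap} and \ref{sec: man} recall the controller and the design of the motion. Section \ref{sec: sta} contains the theorem and its entire proof. Section \ref{sec: ex} solves an example that shows how the gain condition of \cite{source} has to be read, and Section \ref{sec: dis} closes with a short discussion.

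\section{Preliminaries}
\label{sec: prel}
\subsection{Notation and graph theory}
The team has $n\geq m+2$ agents in $\mathbb{R}^m$. We write $\|x\|$ for the Euclidean norm of a real or complex vector, and $\|X\|_2$ for the largest singular value of a matrix, so that $\|Xx\|\leq\|X\|_2\|x\|$ also for complex $x$. We set $\overline X:=X\otimes I_m$.

The agents are the nodes $\mathcal{V}=\{1,\dots,n\}$ of an undirected graph, and $\mathcal{N}_i$ is the set of neighbors of $i$. Their positions $p_i\in\mathbb{R}^m$ form the \emph{configuration} $p\in\mathbb{R}^{mn}$. Real weights $w_{ij}$, $j\in\mathcal{N}_i$, of either sign determine the \emph{Laplacian} $L\in\mathbb{R}^{n\times n}$ through
\begin{equation}
(\overline Lp)_i=\sum_{j\in\mathcal{N}_i}w_{ij}(p_i-p_j),\quad i\in\mathcal{V}.
\label{eq: L}
\end{equation}

We rely on two textbook facts \cite{hs}. A real symmetric matrix is orthogonally diagonalizable. If every eigenvalue of $F$ has real part less than $-a$, then the solutions of $\dot q=Fq$ are $O(e^{-at})$ as $t\to\infty$.

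\subsection{Affine desired shape}
\begin{defn}
Given a \emph{reference shape} $p^*\in\mathbb{R}^{mn}$, the \emph{desired shape} $\mathcal{S}$ is the subspace of the configurations of the form
\begin{equation}
p_i=Ap_i^*+b,\quad i\in\mathcal{V},
\label{eq: S}
\end{equation}
with $A\in\mathbb{R}^{m\times m}$ and $b\in\mathbb{R}^m$.
\end{defn}

As in \cite{source}, the weights will make $L$ symmetric and positive semi-definite with $\operatorname{Ker}\{\overline L\}=\mathcal{S}$. The hypotheses of genericity and universal rigidity in \cite{source} serve to ensure that such weights \cite{lin}, and the motion parameters below, exist. The proof makes no other use of them.

\section{Agent dynamics and modified Laplacian matrix}
\label{sec: lap}
Each agent is a single integrator $\dot p_i=u_i$. Given a gain $h>0$, a speed parameter $\kappa\in\mathbb{R}$, and \emph{motion parameters} $\mu_{ij}\in\mathbb{R}$ that need not be symmetric, the controller of \cite{source} is
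\begin{equation}
u_i=-h\sum_{j\in\mathcal{N}_i}\Big(w_{ij}-\frac{\kappa}{h}\mu_{ij}\Big)(p_i-p_j).
\label{eq: u}
\end{equation}
Let $N\in\mathbb{R}^{mn\times mn}$ be defined by
\begin{equation}
(Np)_i=\sum_{j\in\mathcal{N}_i}\mu_{ij}(p_i-p_j),\quad i\in\mathcal{V}.
\label{eq: N}
\end{equation}
This is the matrix written as $\overline M\,\overline B^T$ in \cite{source}, where $B$ is the incidence matrix and $M$ collects the $\mu_{ij}$. The closed loop is\footnote{The last term is misprinted with a minus sign in \cite[(23)]{source}. The theorem and the proof there use the plus sign, which follows from (\ref{eq: u}).}
\begin{equation}
\dot p=-h\overline Lp+\kappa Np.
\label{eq: cl}
\end{equation}

\section{Affine maneuvering}
\label{sec: man}
The motion parameters are chosen so that they assign an affine velocity field to the reference shape, i.e.,
\begin{equation}
\sum_{j\in\mathcal{N}_i}\mu_{ij}(p_i^*-p_j^*)=Gp_i^*+v^*,\quad i\in\mathcal{V},
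\label{eq: design}
\end{equation}
for some $G\in\mathbb{R}^{m\times m}$ and $v^*\in\mathbb{R}^m$. The matrix $G$ is zero for a translation, skew-symmetric for a rotation, the identity for a scaling, and off-diagonal for a shearing. Since (\ref{eq: design}) is linear in $(\mu,G,v^*)$, it covers every linear combination of the designs in \cite[(16)--(19)]{source}.

\section{Stability analysis}
\label{sec: sta}
We first name the matrices in the gain condition. For $L$ symmetric and positive semi-definite, let $T$ be any real invertible matrix, orthogonal or not, such that
\begin{equation}
T\overline LT^{-1}=\begin{bmatrix}0&0\\0&J_2\end{bmatrix},\quad J_2=\operatorname{diag}\{\lambda_1,\dots,\lambda_r\},
\label{eq: T}
\end{equation}
with all $\lambda_k>0$. In the generic setting of \cite{source}, $r=m(n-m-1)$. Let $N^\dagger$ be the last $r\times r$ diagonal block of $TNT^{-1}$, and let $Q$ solve $QJ_2+J_2^TQ=2I_r$. Entry by entry, this equation reads $(\lambda_k+\lambda_l)Q_{kl}=2\delta_{kl}$, so $Q=J_2^{-1}$.

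\begin{theorem}[{\cite[Theorem 1]{source}}]
\label{th: main}
Let $L$ be symmetric and positive semi-definite with $\operatorname{Ker}\{\overline L\}=\mathcal{S}$, and let the motion parameters satisfy (\ref{eq: design}). If
\begin{equation}
h>|\kappa|\,\|QN^\dagger\|_2,
\label{eq: gain}
\end{equation}
where $N^\dagger$ is taken in the coordinates (\ref{eq: T}), then along every solution of (\ref{eq: cl}) both $\operatorname{dist}(p(t),\mathcal{S})$ and $\dot p(t)-\kappa Np(t)$ tend to zero exponentially fast.
\end{theorem}

\begin{proof}
If $p_i=Ap_i^*+b$ for all $i$, then (\ref{eq: N}) and (\ref{eq: design}) give $(Np)_i=AGp_i^*+Av^*$. Hence $N\mathcal{S}\subseteq\mathcal{S}$. Let $q$ consist of the last $r$ entries of $Tp$. Since $\mathcal{S}=\operatorname{Ker}\{\overline L\}$ is the subspace $q=0$, the lower left block of $TNT^{-1}$ is zero, and (\ref{eq: cl}) yields
\begin{equation}
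\dot q=(-hJ_2+\kappa N^\dagger)q.
\label{eq: q}
\end{equation}

Let $s\in\mathbb{C}$ be an eigenvalue of this matrix, with a unit eigenvector $x\in\mathbb{C}^r$. Multiplying the eigenvector equation by $Q=J_2^{-1}$, we get
\begin{equation}
(hI_r+sQ)x=\kappa QN^\dagger x.
\label{eq: key}
\end{equation}
The right-hand side has norm less than $h$, by (\ref{eq: gain}). The left-hand side has entries $(h+s/\lambda_k)x_k$, so its norm would be at least $h$ if $\operatorname{Re}s\geq0$. Therefore $\operatorname{Re}s<0$, and $q(t)\to0$ exponentially fast. Both claims follow, because
\begin{equation*}
p-T^{-1}\begin{bmatrix}0\\q\end{bmatrix}\in\mathcal{S},\quad
\dot p-\kappa Np=-hT^{-1}\begin{bmatrix}0\\J_2q\end{bmatrix}.\qedhere
\end{equation*}
\end{proof}

The following remarks are not needed for the proof.

\begin{remark}
\label{rem: read}
Condition (\ref{eq: gain}) is exactly the one that the argument in \cite{source} establishes. The Lyapunov estimate there involves the last diagonal block of $TPNT^{-1}$, where $P$ is the orthogonal projection onto $\mathcal{S}^\perp$. Since $\mathcal{S}^\perp$ is the image of $\overline L$, we have $TPT^{-1}=\operatorname{diag}\{0,I_r\}$, so that block is our $N^\dagger$. The printed statement in \cite{source} omits $T$, and it has $\kappa$ in place of $|\kappa|$, which presumes $\kappa\geq0$. Section \ref{sec: ex} shows that the statement is false if the block is cut from $N$ itself, or if a negative $\kappa$ is allowed without the absolute value.
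\end{remark}

\begin{remark}
Let $\lambda_{\min}:=\min_k\lambda_k$. An orthogonal $T$ gives $\|QN^\dagger\|_2\leq\|N\|_2/\lambda_{\min}$. Thus $h>|\kappa|\,\|N\|_2/\lambda_{\min}$ is a sufficient condition that requires no eigenvectors.
\end{remark}

\begin{remark}
\label{rem: norms}
Equation (\ref{eq: key}) gives more than the theorem asks for. Take any $1\leq\alpha\leq\infty$, and set $\gamma:=|\kappa|\,\|QN^\dagger\|_\alpha$ in the operator norm induced by the $\ell^\alpha$ norm of $\mathbb{C}^r$. Taking $\ell^\alpha$ norms in (\ref{eq: key}) gives $\min_k|h+s/\lambda_k|\leq\gamma$. If $h>\gamma$, then
\begin{equation*}
\operatorname{Re}s\leq-(h-\gamma)\lambda_{\min}.
\end{equation*}
Hence Theorem \ref{th: main} holds with any of these norms in (\ref{eq: gain}), for instance the largest absolute row sum, and both errors are $O(e^{-at})$ for every $a<(h-\gamma)\lambda_{\min}$.
\end{remark}

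\section{An explicit example}
\label{sec: ex}
Take four generic points $p_i^*$ in the plane and the complete graph, so that the framework is universally rigid. Choose a unit vector $c\in\mathbb{R}^4$ that solves the three linear equations $\sum_ic_i=0$ and $\sum_ic_ip_i^*=0$. The weights $w_{ij}=-c_ic_j$ give $L=cc^T$, which is positive semi-definite. The kernel of $\overline L$ contains $\mathcal{S}$, and both spaces have dimension six, so they coincide.

Set all $\mu_{ij}=\frac14$. Then $(Np)_i=p_i-\frac14\sum_jp_j$, so (\ref{eq: design}) holds with $G=I_2$; this is the unit scaling about the centroid. Choose $T$ orthogonal with $c^T\otimes I_2$ as its last two rows. Then $q=\sum_ic_ip_i$ and $J_2=Q=N^\dagger=I_2$, and (\ref{eq: q}) gives
\begin{equation}
\operatorname{dist}(p(t),\mathcal{S})=\|q(t)\|=e^{(\kappa-h)t}\|q(0)\|.
\end{equation}
We draw three conclusions.

Firstly, for $\kappa>0$ the formation converges from every initial condition if and only if $h>\kappa$, which is (\ref{eq: gain}). The bound therefore cannot be lowered by a constant factor, and the inequality has to be strict.

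Secondly, the last $2\times2$ diagonal block of $N$ itself is $\frac34I_2$. With that block in place of $N^\dagger$, the values $\kappa=1$ and $h=\frac78$ would pass the test, although the distance to $\mathcal{S}$ grows like $e^{t/8}$ whenever $p(0)\notin\mathcal{S}$.

Thirdly, the values $\mu_{ij}=-\frac14$, $\kappa=-1$ and $h=\frac78$ produce the same diverging closed loop, and they satisfy $h>\kappa\|QN^\dagger\|_2$. The absolute value in (\ref{eq: gain}) is therefore necessary.

\section{Discussion and future work}
\label{sec: dis}
We have derived the main theorem of \cite{source}, with the gain bound of its original proof and in every dimension, from the inclusion $N\mathcal{S}\subseteq\mathcal{S}$ and a comparison of the two sides of (\ref{eq: key}). The reduced system (\ref{eq: q}) is the one in \cite{source}. The case analysis and the projections that led to it, and the Lyapunov analysis that followed it, are not needed. Since no inner product enters the comparison, the bound also holds in the other norms of Remark \ref{rem: norms}.

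The argument uses that $J_2$ is diagonal and positive, which is automatic under the hypotheses of the theorem. For frameworks that are only globally rigid, \cite[Section III]{source} suggests replacing $L$ by $KL$ with $K$ diagonal. That product may have complex eigenvalues or non-trivial Jordan blocks. This case lies outside the theorem of \cite{source}, and we leave it for future work.

\end{document}
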